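# Linear Convergence with an Arbitrary Compressor: A Necessary and Sufficient Condition and the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear convergence of compressed decentralized optimization has been proved under progressively weaker assumptions on the compression error. We determine exactly which compressors permit it, and at what cost. For smooth objectives satisfying the Polyak–Łojasiewicz condition on a strongly connected directed network, linear convergence is achievable if and only if the law of the compressor's output depends on its input. The cost is governed by one number $I$, the largest mutual information that a single output can carry about a uniform $d$-bit label, where $d$ is the dimension. For every compressor with finitely many outputs, in sufficiently high dimension, the optimal number of rounds is $\Theta(\kappa\,(d/I)\ln(1/\varepsilon))$, with constants depending only on the network. The lower bound holds for all randomized algorithms. We also show that a single call to any compressor can be turned into a contraction of the unit sphere whose parameter is within a logarithmic factor of $I/d$.

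**Index Terms.** Decentralized optimization, communication compression, directed graph, linear convergence, lower bound.

## I. Introduction

We consider $n\ge2$ agents that cooperate over a directed network to solve

$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x).\tag{1}$$

Agent $i$ knows only $f_i$, and everything it transmits passes through a given, possibly random, compressor $\mathcal C$.

The class of compressors known to be usable has grown steadily. It includes contractive operators [3], unbiased operators [4], [5], a class containing both [6], and quantizers with absolute error, which are handled by dynamic scaling [7], [8]. Liao, Li and Pu [1] allowed relative and absolute errors together. Their central requirement is

$$\mathbb E\|\mathcal C(x)/r-x\|^2\le(1-\delta)\|x\|^2+\sigma_r^2\qquad\text{for all }x,\tag{2}$$

under which their method RCPP converges linearly on directed graphs for Polyak–Łojasiewicz (PL) objectives. Later work treats general nonconvex objectives [2] and error bounds that hold only locally [9]. All these conditions are sufficient ones. They do not say where the class of usable compressors ends, or what the best rate is for a given compressor.

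Known lower bounds do not settle this either. Those of [10] choose a worst compressor from a class and apply to zero-respecting algorithms. Tyurin [11] treats sparsifiers on arbitrary undirected networks, and names general compressors and general algorithms as an open direction. The bounds of [12], [13] apply to all protocols, but concern noiseless bits and do not grow with the condition number $\kappa$. The bound $\Omega(\kappa\ln(1/\varepsilon))$ of [14] counts gradient queries.

This paper answers both questions through a single quantity $I=I(\mathcal C)$, defined in (3) below. The contributions are the following.

- **The exact condition.** Linear convergence is achievable if and only if $I>0$, that is, the output law is not the same for all inputs. On a network of diameter $D$, accuracy $\varepsilon$ takes $O(D\ln(2n)\,\kappa\,(d/I)\ln(1/\varepsilon))$ rounds (Theorem 1).
- **The optimal rate for each compressor.** For each compressor with finitely many outputs, every algorithm needs $\Omega(\kappa\,(d/I+D)\ln(1/\varepsilon))$ rounds in high dimension (Theorem 2). The joint dependence on the compressor, the dimension, the condition number and the accuracy is therefore tight.
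- **Contraction is necessary, up to encoding.** The best contraction parameter obtainable from one call to $\mathcal C$ lies between $I/(24d\log_2 2d)$ and $2I/d$ (Theorem 3).

Table I places these results among earlier ones.

**Table I. Conditions on compressors and lower bounds.**

| References | Compressors | Lower bound |
|---|---|---|
| [3]–[6] | relative error | none |
| [1], [2], [7]–[9] | relative or absolute error | none |
| [10], [11] | worst in a class, or sparsifiers | zero-respecting algorithms |
| [12], [13] | noiseless bits | all algorithms, no factor $\kappa$ |
| **This paper** | **arbitrary** | **all algorithms, each finite-output compressor** |

Section II states the model, Section III describes the method, and Section IV gives the main results. Section V contains examples and Section VI concludes. Proofs are in the Appendix.

### A. Notation

Norms are Euclidean. The letters $c,C$ denote positive absolute constants that may change between occurrences. Mutual information $\mathrm{MI}$ and relative entropy $\mathrm{KL}$ are measured in nats.

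Let $\mathcal S_m$ be a maximal set of unit vectors in $\mathbb R^m$ with pairwise distances at least $1$. Every unit vector has inner product at least $1/2$ with some member of $\mathcal S_m$. The standard cap and volume estimates give $e^{m/8}\le|\mathcal S_m|\le3^m$.

## II. Problem Formulation

### A. Communication graphs and objective functions

**Assumption 1.** The communication digraph is strongly connected and has diameter $D$.

**Assumption 2.** Each $\nabla f_i$ is $L_i$-Lipschitz, and $\frac1n\sum_iL_i\le L$. With $f^*=\inf f$, we have $f(0)-f^*\le\Delta$ and

$$\|\nabla f(x)\|^2\ge2\mu\,(f(x)-f^*)\qquad\text{for all }x.$$

We write $\kappa=L/\mu\ge1$.

*Remark 1.* The choice $L=\max_iL_i$ made in [1] satisfies Assumption 2. If each $L_i$ is required to be at most $L$, Theorem 2 holds with $2\kappa/n$ in place of $\kappa$. This changes nothing for a fixed network.

### B. Compressors and algorithms

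A *compressor* is any Markov kernel. On input $u\in\mathbb R^d$ it returns an output $\mathcal C(u)$ with law $W_u$ on a standard Borel space.

In each *round*, every agent chooses an input and calls $\mathcal C$ once, with fresh randomness. The output is seen by that agent and by its out-neighbors. This is how RCPP communicates, and one iteration of RCPP takes two rounds.

An *algorithm* may choose each input, and each agent's estimate $x_i$, as an arbitrary function of $f_i$, the outputs that the agent has seen, and a shared random seed. The graph, the compressor and $L,\mu,\Delta$ are known. Let $N^*(\varepsilon)$ be the least number of rounds in which some algorithm guarantees

$$\mathbb E[f(x_i)-f^*]\le\varepsilon\Delta$$

for every agent and every instance satisfying Assumption 2.

### C. The information of a compressor

With $J$ uniform on $\{1,\dots,2^d\}$, define

$$I=I(\mathcal C):=\sup_{u_1,\dots,u_{2^d}}\mathrm{MI}\big(J;\mathcal C(u_J)\big),\tag{3}$$

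where inputs may be repeated. Then $0\le I\le d\ln2$, and $I=0$ exactly when $W_u$ does not depend on $u$. The limit of $2^d$ labels distinguishes $I$ from Shannon capacity, which does not determine the complexity (Section V).

## III. A Coded Push-Pull Method

We first give a method for reliable links, and then run it over an arbitrary compressor.

### A. Dynamic scaling over reliable links

Fix a root, a shortest-path tree directed toward it, and one directed away from it. Put $\rho^2=1-1/(32\kappa)$ and $k_0=\lceil\log_2(2\sqrt\kappa)\rceil\le2\kappa$. The scales are

$$s_k=2^{-k}\sqrt{\mu\Delta}\quad(-k_0\le k<0),\qquad s_k=\rho^k\sqrt{\mu\Delta}\quad(k\ge0).$$

Let $\mathsf H:\mathbb Z^d\to\mathbb Z_q$ be an additive map that vanishes on no nonzero vector of norm at most $16n\sqrt d$. Adding linear hashes is an idea from [17], and decoding a lattice point from a nearby reference is used in [13], [18].

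Start from $x^{-k_0}=0$ and $g^{-k_0-1}=0$. Iteration $k\ge-k_0$ has two parts.

1. **Push.** Agent $i$ computes $z_i^k=\lfloor8\sqrt d\,\nabla f_i(x^k)/s_k\rfloor$. The values $\mathsf H(z_i^k)$ are added along the first tree. The root finds the integer vector $z$ with the resulting hash for which $g^k:=s_kz/(8n\sqrt d)$ is within distance $s_k$ of $g^{k-1}$.
2. **Pull.** If $k<0$ or $\|g^k\|\le7s_k/8$, the root sets $e^k=0$. Otherwise it picks $e^k\in\mathcal S_d$ with $\langle e^k,g^k\rangle\ge\|g^k\|/2$. It sends $e^k$ along the second tree, and all agents set $x^{k+1}=x^k-s_ke^k/(4L)$.

We call this the *reliable protocol*. An iteration takes $2D$ steps, and in each step every agent broadcasts one symbol from a finite alphabet $\Sigma$. Agent $i$'s symbol at step $t$ is a function of $f_i$ and the first $t-1$ symbols of its in-neighbors. To define this function on corrupted histories, read illegal symbols as zero, and keep $g^k=g^{k-1}$ if no $z$ exists.

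### B. The method for an arbitrary compressor

Rounds are grouped into *slots*. In each slot, an agent uses a block code to send one command: push a symbol, pop, or wait. The command may be decoded incorrectly. However, the agent and its out-neighbors see the same outputs, so they all decode the same command. They can therefore keep identical copies of a stack $S_i$.

> **Algorithm 1: Coded push-pull** (agent $i$; all stacks start empty)
>
> In each slot:
>
> 1. Let $\ell$ be the least length of an in-neighbor's stack. From these stacks, compute the first $\ell+1$ symbols that $i$ would send in the reliable protocol. Call this string $S_i'$.
> 2. If $S_i$ is a proper prefix of $S_i'$, choose to push the next symbol of $S_i'$. If $S_i=S_i'$, choose to wait. Otherwise choose to pop.
> 3. Send the command through $\mathcal C$ using the code of Lemma 2.
> 4. Apply the *decoded* commands of $i$ and its in-neighbors to their stacks. Popping an empty stack does nothing.
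>
> After $t$ slots, report the iterate $x^k$ with $k=\lfloor t/(4D)\rfloor-k_0$, as computed from the stacks. Report $0$ if $t<32D\kappa$ or if the stacks are too short.

The rewinding rule adapts the interactive coding scheme of Rajagopalan and Schulman [15]. Their tree codes are not needed, because a sender observes its own compressed output.

## IV. Convergence Analysis

### A. Linear convergence

We begin with three supporting lemmas, proved in Appendix A.

**Lemma 1.** The reliable protocol can be implemented with $|\Sigma|\le2(71n)^d$. It satisfies $f(x^k)-f^*\le\rho^{2k}\Delta$ for $k\ge0$. Any iterate $x$ computed from a corrupted history satisfies $f(x)-f^*\le152\kappa\Delta$.

**Lemma 2.** If $I>0$, there is a code with slots of $m\le Cd\ln(2n)/I$ rounds in which every command is decoded correctly with probability at least $1-1/(8n)$.

**Lemma 3.** Call a slot *bad* if some command in it is decoded incorrectly. After $t$ slots of which $b$ are bad, every stack agrees with the reliable protocol in at least its first $t-2b$ symbols.

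**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\mathcal C$ be any compressor. If $I>0$, then after $N$ rounds of Algorithm 1 every agent satisfies

$$\mathbb E[f(x_i)-f^*]\le154\,\Delta\exp\Big(-\frac{c\,I\,N}{\kappa\,d\,D\ln(2n)}\Big).$$

If $I=0$, then $N^*(\varepsilon)=\infty$ for every $\varepsilon<1$.

*Proof.* See Appendix A. ∎

### B. A matching lower bound

The lower bound has three ingredients. The first is a truncated form of the redundancy–capacity theorem [19]. It compares all output laws with one reference law.

**Lemma 4.** If $I>0$, there are a law $Q$ and a number $0<\alpha\le2^{1-d}$ such that $Q_u:=(1-\alpha)Q+\alpha W_u$ satisfies $\mathrm{KL}(W_u\|Q_u)\le3I$ for every input $u$.

*Proof.* See Appendix B. ∎

The second ingredient embeds a search problem for two players in a PL function. Let $\mathcal P\subseteq\mathcal S_m$ be a set of short *passwords*, let $\mathcal W=\mathcal S_{d'}$ be a set of long *pointers*, and fix $w_1\in\mathcal W$. A *chain* consists of the following data for $t=1,\dots,T$:

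- Alice has a set $A_t\subseteq\mathcal P$ and a map $\mathsf a_t:\mathcal P\to\mathcal W$.
- Bob has a set $B_t\subseteq\mathcal P$ and a map $\mathsf b_t:\mathcal W\to\mathcal P$.

Put $c_t=\mathsf b_t(w_t)$ and $w_{t+1}=\mathsf a_t(c_t)$. The chain is *valid* if $A_t\cap B_t=\{c_t\}$ for all $t$.

Verifiable paths were embedded in continuous problems in [20], and in a two-party setting in [21]. Geometrically decreasing weights for PL functions appear in [14]. Here all $T$ pointers share one block of coordinates, so that each can carry $\Omega(d)$ bits.

**Lemma 5.** There are absolute constants $C_1,C_2\ge1$ with the following property. For integers $1\le H\le T$, Alice and Bob can each use their own data to form functions $F_A,F_B$ on $\mathbb R^{T(m+1)+d'}$ with $C_1$-Lipschitz gradients. For a valid chain, $F=F_A+F_B$ satisfies

$$\min F=0,\qquad F(0)\le H,\qquad F\le C_2H\|\nabla F\|^2.$$

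Moreover, a fixed rule turns any point $z$ into guesses $\hat c_t$ such that $F(z)<He^{-2T/H}$ implies $\hat c_t=c_t$ for some $t>T-H$.

*Proof.* See Appendix C. ∎

The third ingredient is a pointer-chasing bound in the tradition of [22]. Consider a protocol on inputs $\mathsf X$ (Alice) and $\mathsf Y$ (Bob) that produces successively longer transcripts $Z_0=\emptyset,Z_1',Z_1,Z_2',Z_2,\dots$. Each transcript takes at most $e^\tau$ values and has the usual product form

$$\Pr[Z=z\mid\mathsf X,\mathsf Y]=p_z(\mathsf X)\,q_z(\mathsf Y).\tag{4}$$

*Phase* $k$ consists of a *dialogue*, leading from $Z_{k-1}$ to $Z_k'$, followed by an arbitrary message from Alice, leading to $Z_k$. The protocol is *$\Gamma$-thin* if the conditional law of $Z_k'$ given $(\mathsf X,\mathsf Y,Z_{k-1})$ is bounded above by a measure $\nu_{\mathsf Y,Z_{k-1}}$ that does not depend on $\mathsf X$ and has total mass at most $\Gamma$.

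**Lemma 6.** Let $T\ge2$ and $\tau\ge1$, and let $S\ge10^8T^8\tau$ be an integer. Suppose $|\mathcal P|=S^3$ and $|\mathcal W|\ge\Gamma S$. There is a random chain, valid with probability at least $0.99$, such that for every $\Gamma$-thin protocol and all guesses $\hat c_t$ computed from $Z_{\lfloor T/2\rfloor}$,

$$\Pr[\hat c_t=c_t\text{ for some }t>T/2]\le0.1.$$

*Proof.* See Appendix D. ∎

**Theorem 2.** Let Assumption 1 hold, and let $\mathcal C$ be any compressor with $I>0$ and at most $2^B$ possible outputs. Suppose $\kappa\ge C$, $\varepsilon\le10^{-3}$, and

$$d\ge C\kappa\ln(1/\varepsilon)\,\ln(ndB/I).\tag{5}$$

Then

$$c\Big(\frac dI+D\Big)\kappa\ln\frac1\varepsilon\ \le\ N^*(\varepsilon)\ \le\ CD\ln(2n)\,\frac dI\,\kappa\ln\frac1\varepsilon.$$

*Proof.* See Appendix E. ∎

*Remark 2.* The output length $B$ enters only through the logarithm in (5), so floating-point outputs are covered. Some such limit is necessary, since one exact real number can encode an entire local function. Theorem 1 needs neither this limit nor (5).

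### C. Relation to contraction assumptions

A *wrapper* of $\mathcal C$ is an operator $\mathcal Q(x)=\mathsf D(\mathcal C(\mathsf E(x,\omega)),\omega)$, where $\omega$ is shared randomness. It has no memory and calls $\mathcal C$ once. Let $\delta^*$ be the supremum of those $\delta$ for which some wrapper satisfies $\mathbb E\|\mathcal Q(x)-x\|^2\le1-\delta$ whenever $\|x\|=1$.

**Theorem 3.** Every compressor satisfies

$$\frac{I}{24\,d\log_2(2d)}\le\delta^*\le\frac{2I}d.$$

*Proof.* See Appendix F. ∎

*Remark 3.* Under (2), the wrappers $s\,\mathcal C(x/s)/r$ with $s\to0$ show that $\delta^*\ge\delta$, and hence $I\ge\delta d/2$. Theorem 1 then gives $O(D\ln(2n)\,\kappa\,\delta^{-1}\ln(1/\varepsilon))$ rounds, independently of $r$ and $\sigma_r$.

Conversely, in the setting of Theorem 2, suppose that some algorithm reaches accuracy $\varepsilon$ in $N$ rounds. Then $\delta^*\ge c\kappa\ln(1/\varepsilon)/(N\log_2 2d)$.

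## V. Examples

The round counts below are for a fixed network in the regime (5), with $K=\kappa\ln(1/\varepsilon)$.

*Deterministic compressors.* If there are $M\ge2$ possible outputs, then $I=\Theta(\min\{\ln M,d\})$. Hence $N^*=\Theta(K\max\{1,d/\ln M\})$, whatever the compression error. For example, reporting only the sign of the first coordinate gives $N^*=\Theta(Kd)$.

*A compressor with mean zero.* Let $\mathcal C(x)=\pm\operatorname{sign}(x)$, with one uniformly random sign for the whole vector. It violates (2) for every $r$, $\sigma_r$ and $\delta>0$. Nevertheless $I\ge(d-1)\ln2$, so $N^*=\Theta(K)$, the order of uncompressed gradient descent.

*Rare, long messages.* Take a deterministic compressor with $2^{d^2}$ outputs, and replace its output by an erasure symbol with probability $1-1/d$. The Shannon capacity is $d\ln2$, the same as for a reliable $d$-bit link. However, $I=\ln2$, so $N^*=\Theta(Kd)$, whereas the reliable link needs only $\Theta(K)$ rounds.

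## VI. Conclusions

A compressor permits linear convergence exactly when its output law depends on its input. For finite-output compressors in high dimension, the optimal slowdown is $d/I$, and one-call contraction captures this quantity up to a logarithm.

Two issues remain. The bounds of Theorem 2 differ by a network factor of at most $O(D\ln 2n)$. Also, Algorithm 1 uses the law of the compressor and is not claimed to be computationally efficient.

## Appendix

### A. Proofs of Lemmas 1–3 and Theorem 1

**Proof of Lemma 1.** By comparing volumes, at most $(71n)^d$ integer vectors have norm at most $16n\sqrt d$. Choose a prime $q$ with $(71n)^d<q\le2(71n)^d$. Each such nonzero vector remains nonzero modulo $q$, so a random linear form vanishes on it with probability $1/q$. A union bound gives $\mathsf H$. An alphabet of size $q$ also encodes $\mathcal S_d\cup\{0\}$.

If $z=\sum_iz_i^k$, then $\|g^k-\nabla f(x^k)\|\le s_k/8$. In the first iteration this gives $\|g^k\|\le\sqrt{2L\Delta}+s_k/8\le s_k$. In later iterations, induction and $s_{k-1}\le2s_k$ give

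$$\|g^k-g^{k-1}\|\le s_k/8+s_{k-1}/4+s_{k-1}/8\le s_k.$$

Thus $\sum_iz_i^k$ is a candidate for $z$. Two candidates are within distance $16n\sqrt d$ and have the same hash, so it is the only one.

We prove $f(x^k)-f^*\le s_k^2/\mu=\rho^{2k}\Delta$ by induction on $k\ge0$. If $e^k=0$, then $\|\nabla f(x^k)\|\le s_k$, and the PL inequality bounds the gap by $s_k^2/(2\mu)\le s_{k+1}^2/\mu$. Otherwise $\langle e^k,\nabla f(x^k)\rangle\ge s_k/4$. The step then lowers $f$ by at least $s_k^2/(32L)=(s_k^2-s_{k+1}^2)/\mu$.

On any history, $\|x\|\le\sum_{k\ge0}s_k/(4L)\le16\sqrt{\Delta/\mu}$. Hence

$$f(x)-f^*\le\Delta+\sqrt{2L\Delta}\,\|x\|+\tfrac L2\|x\|^2\le152\kappa\Delta.\qquad∎$$

**Proof of Lemma 2.** We use threshold decoding [16]. Choose inputs in (3) with information $I'\ge I/2$. Let $\bar W$ be their average output law, and put $\iota(j,o)=\ln\frac{dW_{u_j}}{d\bar W}(o)\le d$. Under the joint law of label and output, $\mathbb E\iota=I'$ and $\mathbb Ee^{-\iota}\le1$.

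Let $\varphi(x)=e^{-x}-1+x$ and $\lambda=1/(3d)$, so that $\mathbb E\varphi(\iota)\le I'$. For $x\le0$, the power series gives $\varphi(\lambda x)\le\lambda^2\varphi(x)$. For $0\le x\le d$, we have $\varphi(\lambda x)\le\lambda^2x^2/2$ and $\varphi(x)\ge x^2/(2+x)\ge\lambda x^2$. In both cases $\varphi(\lambda x)\le\lambda\varphi(x)/2$. Therefore

$$\mathbb Ee^{-\lambda\iota}=1-\lambda I'+\mathbb E\varphi(\lambda\iota)\le e^{-\lambda I'/2}.$$

For each agent and slot, use the shared seed to assign $m$ independent uniform labels to each command. The sender feeds the corresponding inputs to $\mathcal C$. The decoder returns the unique command whose summed score $\iota$ exceeds $\theta=\ln(16n(|\Sigma|+2))$, and returns "wait" if there is no unique one.

An unsent command has labels independent of the outputs. By Markov's inequality, it exceeds the threshold with probability at most $e^{-\theta}$. The sent command fails to exceed it with probability at most $e^{\lambda\theta-m\lambda I'/2}$. Taking $m=\lceil(2\theta+6d\ln(16n))/I'\rceil$ makes the total error at most $1/(8n)$. ∎

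**Proof of Lemma 3.** Let $a_i$ be the length of the longest correct prefix of $S_i$. Put $\phi_i=2a_i-|S_i|\le a_i$ and $\phi=\min_i\phi_i$. Initially $\phi=0$, and any command changes $\phi_i$ by at most $1$. It suffices to show that a correctly decoded command leaves $\phi_i$ at least equal to the old value of $\phi+1$.

Let $a$ be the minimum of $a_j$ over the in-neighbors of $i$, attained at $j$. The first $a+1$ symbols of $S_i'$ are correct. If $a\ge a_i$, agent $i$ either pops a symbol beyond its correct prefix or extends that prefix, so $\phi_i$ increases. If $a\le a_i-1$, there are three cases.

- **Push.** Here $|S_j|\ge|S_i|$, so $\phi\le\phi_j\le\phi_i-2$.
- **Wait.** Here $|S_j|\ge|S_i|-1$, so $\phi\le\phi_i-1$, and $\phi_i$ does not change.
- **Pop.** If $|S_i|>a_i$, then $\phi_i$ increases. Otherwise $S_i$ is correct but is not a prefix of $S_i'$. This forces $a\le a_i-2$, so $\phi\le a\le\phi_i-2$.

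The claim holds in each case. ∎

**Proof of Theorem 1.** Given the past, a slot is bad with probability at most $1/8$. By the Azuma–Hoeffding inequality, at most $t/4$ of the first $t$ slots are bad, except with probability $e^{-t/32}$. In that event the first $t/2\ge2D(k+k_0)$ symbols are correct, so every agent reports the true $x^k$.

For $t\ge32D\kappa$ we have $k\ge t/(8D)$ and $\kappa e^{-t/32}\le e^{-t/64}$. Lemma 1 gives

$$\mathbb E[f(x_i)-f^*]\le\rho^{2k}\Delta+152\kappa\Delta e^{-t/32}\le153\Delta e^{-t/(256D\kappa)}.$$

The last bound also holds for smaller $t$, when agents report $0$. Substituting $t=\lfloor N/m\rfloor$ proves the first assertion.

If $I=0$, choose $v$ with $\mu\|v\|^2/2=\Delta$. Give every agent the function $\mu\|x\|^2/2$, and add $\pm n\mu\langle v,x\rangle$ to $f_2$. Agent 1's estimate has the same law for both signs. At every point, the average of the two optimality gaps is at least $\Delta$. ∎

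### B. Proof of Lemma 4

Let $M=2^d$. Define $\Phi_k=\sup\sum_{j=1}^k\mathrm{KL}(W_{u_j}\|\bar W)$ over $k$-tuples of inputs, where $\bar W$ is their average output law. Then $0\le\Phi_k\le k\ln k$ and $\Phi_M=MI$. By telescoping, some $k\in[M/2,M-1]$ satisfies $\Phi_{k+1}-\Phi_k\le2I$.

Take a $k$-tuple within $I$ of the supremum. Let $Q$ be its average output law and let $\alpha=1/(k+1)$. Adding an input $u$ to the tuple changes the average to $Q_u$. The average of a tuple minimizes the sum of the relative entropies from its members, so

$$\Phi_{k+1}\ge\sum_{j\le k}\mathrm{KL}(W_{u_j}\|Q_u)+\mathrm{KL}(W_u\|Q_u)\ge\Phi_k-I+\mathrm{KL}(W_u\|Q_u).\qquad∎$$

### C. Proof of Lemma 5

#### 1) Construction

Let $\pi$ be a smooth radial map whose radial profile is concave, equals the identity up to radius $4$, and is constant beyond radius $5$. It is $1$-Lipschitz. Its values and first two derivatives are bounded independently of the dimension. For $\|a\|\le2$, define

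$$E(w;a)=\tfrac12\|w\|^2-\langle\pi(w),a\rangle+\tfrac12\|a\|^2.$$

Considering $\|w\|\le4$ and $\|w\|>4$ separately gives

$$E\ge0,\qquad\|\nabla_wE\|\ge\tfrac13\|w-a\|,\qquad\|\nabla_aE\|\le\|w-a\|.\tag{6}$$

Let $\psi(x)=(1-16\|x\|^2)_+^3$. Let $\zeta$ be a smooth radial function with values in $[0,1]$, equal to $1$ for $\|x\|\le1/4$ and to $0$ for $\|x\|\ge1/3$. Set $\bar a_0\equiv w_1$ and

$$V_t^A(x)=\sum_{c\in A_t}\psi(x-c),\qquad\bar a_t(x)=\sum_{c\in\mathcal P}\zeta(x-c)\,\mathsf a_t(c),$$

$$V_t^B(x)=\sum_{c\in B_t}\psi(x-c),\qquad\bar b_t(y)=\sum_{w\in\mathcal W}\zeta(y-w)\,\mathsf b_t(w).$$

The terms of each sum have disjoint supports. These functions and their first two derivatives are therefore bounded by $C$. Write $V_t=V_t^A+V_t^B\in[0,2]$.

The variable is $z=(x_1,p_1,\dots,x_T,p_T,y)$, with $x_t\in\mathbb R^m$, $p_t\in\mathbb R$ and $y\in\mathbb R^{d'}$. Put $\sigma_t=e^{-t/H}$, $\tilde x_t=x_t/\sigma_t$ and $\tilde p_t=p_t/\sigma_t$.

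Let $\gamma:\mathbb R\to[0,1]$ be smooth, equal to $0$ up to $3/2$ and equal to $1$ from $7/4$ on. Define

$$\Pi_{r,s}=\prod_{r<j<s}\gamma(\tilde p_j),\qquad\chi_t=(1-\gamma(\tilde p_t))\,\Pi_{0,t}.$$

The weights $\chi_t$ sum to at most $1$ and select the first unfinished index. For a small absolute constant $\eta\in(0,1]$, let

$$\Phi_t(x,p)=\tfrac12(\|x\|-1)_+^2+1-V_t^A(x)V_t^B(x)+E(p;V_t(x)),$$

$$\Psi_t=\tfrac12\|\bar a_{t-1}(\tilde x_{t-1})\|^2-\langle\pi(y/\sigma_t),\bar a_{t-1}(\tilde x_{t-1})\rangle+\tfrac\eta2\|\pi(\tilde x_t)-\bar b_t(y/\sigma_t)\|^2,$$

$$G=\tfrac12\|y\|^2+\sum_t\chi_t\sigma_t^2\Psi_t,\qquad F=\sum_t\sigma_t^2\Phi_t(\tilde x_t,\tilde p_t)+\eta G.$$

The product $V_t^AV_t^B$ cancels when $\frac12V_t^2$ is expanded. Every remaining term involves the data of at most one player. Let $F_B$ collect the terms involving Bob's data, and let $F_A$ collect the rest.

#### 2) Smoothness

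The terms coming from $\Phi_t$ act on disjoint blocks and have $C$-Lipschitz gradients. It remains to treat $G$.

Since $1-\gamma$ is nonnegative with bounded second derivative, $(\gamma')^2\le C(1-\gamma)$. Put $\beta_{r,s}=|\gamma'(\tilde p_s)|\,\Pi_{r,s}$. Telescoping gives

$$\sum_{s>r}\beta_{r,s}^2\le C\sum_{s>r}(1-\gamma(\tilde p_s))\Pi_{r,s}\le C.$$

Write $\partial_s=\partial/\partial\tilde p_s$. Then $\partial_s\chi_t=0$ for $t<s$, and for $r<s$,

$$\sum_t|\partial_s\chi_t|\le2\beta_{0,s},\qquad\sum_t|\partial_s^2\chi_t|\le C,\qquad\sum_t|\partial_r\partial_s\chi_t|\le2\beta_{0,r}\beta_{r,s}.$$

Let dots denote derivatives along a unit direction in $z$. Since $\sigma_t$ decreases, the Cauchy–Schwarz inequality gives

$$\sum_t\sigma_t|\dot\chi_t|\le C,\qquad\sum_t\sigma_t^2|\ddot\chi_t|\le C.$$

Each term of $\sigma_t^2\Psi_t$ has size $O(\sigma_t^2)$, first derivative $O(\sigma_t)$ and second derivative $O(1)$. The product rule bounds the Hessian of each player's part of $G$ by $C$. The same estimates give

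$$\|\nabla_{(x_t,p_t)}G\|\le C\sigma_t.\tag{7}$$

#### 3) Function values

Assume from now on that the chain is valid, so that $V_t^AV_t^B=\psi(\cdot-c_t)^2$. By (6) and $\sum_t\chi_t\le1$, we have $G\ge0$. Hence

$$F\ge\sum_t\sigma_t^2\big(1-\psi(\tilde x_t-c_t)^2\big)\ge0.$$

The point $z^*$ with $\tilde x_t=c_t$, $\tilde p_t=2$ and $y=0$ has $F(z^*)=0$. Also $F(0)\le\sum_t\sigma_t^2+1/2\le H$.

Let $\hat c_t$ be the password nearest to $\tilde x_t$. If $\hat c_t\ne c_t$, then $\psi(\tilde x_t-c_t)=0$. If this happens for all $t>T-H$, then $F\ge H\sigma_T^2=He^{-2T/H}$. This proves the last assertion of the lemma.

#### 4) The PL inequality

Put $\Theta_t(x)=\frac12(\|x\|-1)_+^2+1-\psi(x-c_t)^2$ and $r=\|x-c_t\|$. The first term is convex and is minimized at $c_t$, so

$$\langle\nabla\Theta_t(x),x-c_t\rangle\ge192\,r^2(1-16r^2)_+^5\ge0.\tag{8}$$

By (6),

$$|p-V_t(x)|\le3|\partial_p\Phi_t|,\qquad\|\nabla_x\Phi_t-\nabla\Theta_t\|\le C|p-V_t(x)|.\tag{9}$$

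If $V_t(x)\ge5/4$, validity forces $\psi(x-c_t)\ge5/8$, and (8) gives $\|\nabla\Theta_t\|\ge r$. Together with (9) and $|V_t(x)-2|\le Cr$, this shows that

$$V_t(x)\ge5/4\quad\Longrightarrow\quad\|x-c_t\|+|p-2|\le C\|\nabla\Phi_t(x,p)\|.\tag{10}$$

Fix $z$ and let $g=\|\nabla F(z)\|$. Call $t$ *settled* if $\|\tilde x_t-c_t\|+|\tilde p_t-2|\le1/100$.

**Claim.** For sufficiently small $\eta$, if $g\le\eta^3\sigma_t$ and all $s<t$ are settled, then $t$ is settled.

The constants in the proof of the claim do not depend on $\eta$. By (7) and (9), we have $\|\nabla\Phi_t\|\le C\eta$ and $|\tilde p_t-V_t|\le C\eta$. If $\tilde p_t\ge3/2$, then $V_t\ge5/4$, and (10) proves the claim.

Suppose instead that $\tilde p_t<3/2$. Near $z$ we then have $\chi_t=1$, all other weights vanish, and $\bar a_{t-1}=w_t$. Thus, locally,

$$G=\sigma_t^2\Big[E(y/\sigma_t;w_t)+\tfrac\eta2\|\pi(\tilde x_t)-\bar b_t(y/\sigma_t)\|^2\Big].$$

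The $p_t$-derivative of $F$ gives $|\tilde p_t-V_t|\le3\eta^3$. The $y$-gradient and (6) give $\|y/\sigma_t-w_t\|\le C\eta$, so $\bar b_t(y/\sigma_t)=c_t$. The $x_t$-gradient and (9) now give

$$\big\|\nabla\Theta_t(\tilde x_t)+\eta^2\,\pi'(\tilde x_t)^{\top}(\pi(\tilde x_t)-c_t)\big\|\le C\eta^3.$$

This excludes $\|\tilde x_t\|>4$, where $\|\nabla\Theta_t\|\ge3$. The second term is therefore $\eta^2(\tilde x_t-c_t)$. Taking the inner product with $\tilde x_t-c_t$ and using (8) gives $\|\tilde x_t-c_t\|\le C\eta$. Hence $\tilde p_t\ge2-C\eta$, a contradiction. The claim follows, and we now fix $\eta$.

Let $t$ be the first index with $g>\eta^3\sigma_t$. If there is none, put $t=T+1$ and read $\sigma_t$ as $0$ below. By the claim, all $s<t$ are settled. Write $z_s=(x_s,p_s)$.

- For $s<t$, the function $G$ is locally independent of $z_s$. So (10) gives $\|z_s-z_s^*\|\le C\|\nabla_{z_s}F\|$.
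- For $s\ge t$, the difference $\nabla\Phi_s(x,p)-(x,p)$ is bounded. So (7) gives $\|z_s-z_s^*\|\le\|\nabla_{z_s}F\|+C\sigma_s$.
- Since $\chi_s=0$ for $s<t$, we have $\|y\|\le g/\eta+C\sigma_t$.

Finally, $\sum_{s\ge t}\sigma_s^2\le2H\sigma_t^2$ and $\sigma_t\le Cg$. Summing squares gives $\|z-z^*\|^2\le CHg^2$. By smoothness, $F(z)\le C_1\|z-z^*\|^2\le C_2Hg^2$. ∎

### D. Proof of Lemma 6

#### 1) The distribution

Identify $\mathcal P$ with $\mathcal V\times\mathcal R$, where $|\mathcal V|=S$ and $|\mathcal R|=S^2$. For each $t$, Alice has a table $(\alpha_t,a_t):\mathcal V\to\mathcal R\times\mathcal W$. Bob has tables $b_t:\mathcal W\to\mathcal V$ and $\beta_t:\mathcal V\to\mathcal R$. Let $A_t$ and $B_t$ be the graphs of $\alpha_t$ and $\beta_t$, and put

$$\mathsf a_t(v,r)=a_t(v),\qquad\mathsf b_t(w)=\big(b_t(w),\beta_t(b_t(w))\big).$$

Start with all tables and a path $\omega=(v_t,r_t,w_{t+1})_{t\le T}$ independent and uniform. Define the events

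$$\mathcal B_t=\{b_t(w_t)=v_t,\ \beta_t(v_t)=r_t\},\qquad\mathcal A_t=\{\alpha_t(v_t)=r_t,\ a_t(v_t)=w_{t+1}\}.$$

Let $P_t^B$ be the law conditioned on $\mathcal B_1,\mathcal A_1,\dots,\mathcal A_{t-1},\mathcal B_t$. Let $P_t^A$ be this law further conditioned on $\mathcal A_t$. The hard distribution is $P_T^A$. Under it, $c_t=(v_t,r_t)$, and the chain is invalid with probability at most $T/S\le0.01$.

Under each of these laws, $\omega$ is uniform. By (4), the inputs are independent given $(Z,\omega)$. The posterior of Alice's input is proportional to $p_z$ restricted to the imposed events $\mathcal A_s$, and does not depend on which events $\mathcal B_s$ are imposed. The symmetric statement holds for Bob.

Let $\epsilon_t^A(Z)$ be the total variation distance between the laws of $(Z,\omega)$ under $P_t^A$ and $P_t^B$. Let $\epsilon_t^B(Z)$ be the corresponding distance for $P_t^B$ and $P_{t-1}^A$. Let $\varrho_t^A$ and $\varrho_t^B$ be the likelihood ratios. Each is the posterior probability of the newly imposed event divided by its prior probability. Then

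$$\epsilon_t^A=\mathbb E_{P_t^B}(1-\varrho_t^A)_+,\qquad\epsilon_t^B=\mathbb E_{P_{t-1}^A}(1-\varrho_t^B)_+.$$

Put $\eta=(\tau/S)^{1/4}\le1/(100T^2)$. We prove two inequalities for $t\ge2$ and $k\ge1$.

#### 2) First inequality

We claim that

$$\epsilon_t^A(Z_k)\le\epsilon_t^B(Z_k)+\eta.\tag{11}$$

Replacing $P_t^B$ by $P_{t-1}^A$ in the expectation for $\epsilon_t^A$ costs at most $\epsilon_t^B$. Under $P_{t-1}^A$, the triple $(v_t,r_t,w_{t+1})$ is uniform and independent of everything else. The new expectation is therefore the mean distance from uniform of the posterior of $(\alpha_t,a_t)(v)$, averaged over $v\in\mathcal V$.

These $S$ entries are independent and uniform given $\omega$, and the transcript has entropy at most $\tau$. Their mutual informations with the transcript thus sum to at most $\tau$. Pinsker's and Jensen's inequalities bound the average distance by $\sqrt{\tau/S}\le\eta$.

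#### 3) Second inequality

We claim that

$$\epsilon_t^B(Z_k)\le\epsilon_{t-1}^A(Z_{k-1})+4\eta.\tag{12}$$

Alice's closing message does not change $q_z$, so $\epsilon_t^B(Z_k)=\epsilon_t^B(Z_k')$.

Work under $P_{t-1}^A$, and let $\omega^-$ be the part of the path before $w_t$. Bob's posterior given $(Z_k',\omega)$ depends only on $(Z_k',\omega^-)$. Let $h$ be the relative entropy from uniform of its $(b_t,\beta_t)$-marginal. Since $\mathbb Eh\le\tau$, we have $h\le\tau/\eta$ except with probability $\eta$.

Within this posterior, let $h_w$ be the conditional relative entropy from uniform of $b_t(w)$ given $\beta_t$. The chain rule and subadditivity of entropy give

$$\sum_v\mathrm{KL}(\beta_t(v)\,\|\,\mathrm{uniform})+\sum_wh_w\le h.$$

Define $\mathcal E(Z_k',\omega^-)=\{w:h_w>\eta^2\}$ if $h\le\tau/\eta$, and $\mathcal E=\emptyset$ otherwise. Then $|\mathcal E|\le\tau/\eta^3$.

Suppose $h\le\tau/\eta$ and $w_t\notin\mathcal E$. By Pinsker's inequality, replacing $b_t(w_t)$ with a uniform $v$ independent of $\beta_t$ costs at most $\eta$ in total variation. The pair $(v,\beta_t(v))$ is within $\sqrt{h/S}\le\eta$ of uniform. So $\mathsf b_t(w_t)$ is within $2\eta$ of uniform on $\mathcal P$. This distance is exactly the average of $(1-\varrho_t^B)_+$ over $(v_t,r_t)$. Hence

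$$\epsilon_t^B(Z_k')\le3\eta+P_{t-1}^A\big[w_t\in\mathcal E(Z_k',\omega^-)\big].$$

By thinness, the last probability is at most the expectation of

$$\min\big\{1,\ \nu_{\mathsf Y,Z_{k-1}}\{z':w_t\in\mathcal E(z',\omega^-)\}\big\}.$$

This is a function of $(\mathsf Y,Z_{k-1},\omega)$ with values in $[0,1]$. Bob's posterior is the same under $P_{t-1}^A$ and $P_{t-1}^B$, so passing to $P_{t-1}^B$ costs at most $\epsilon_{t-1}^A(Z_{k-1})$. Under that law, $w_t$ is uniform and independent of $(\mathsf Y,Z_{k-1},\omega^-)$. The expectation is then at most $\Gamma\tau/(\eta^3|\mathcal W|)\le\eta$. This proves (12).

#### 4) Conclusion

Since $\epsilon_t^A(Z_0)=0$ for every $t$, inequalities (11) and (12) give $\epsilon_t^A(Z_k),\epsilon_t^B(Z_k)\le5k\eta$ whenever $t>k$.

Take $k=\lfloor T/2\rfloor$. The laws of $(Z_k,\omega)$ under $P_T^A$ and $P_k^A$ differ by at most $10Tk\eta\le0.05$. Under $P_k^A$, each $v_t$ with $t>k$ is uniform and independent of $Z_k$. The probability of a correct guess is therefore at most $0.05+T/S\le0.1$. ∎

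### E. Proof of Theorem 2

The upper bound follows from Theorem 1. We prove the lower bound.

#### 1) The instance

Put $\Lambda=ndB/I$. Since $I\le\min\{d,B\}$, we have $\Lambda\ge\max\{nd,nB\}$. Set

$$H=\Big\lfloor\frac{\kappa}{4C_1C_2}\Big\rfloor,\quad T=\Big\lfloor\frac H2\ln\frac1{3\varepsilon}\Big\rfloor,\quad\tau=\Lambda^3,\quad S=\lceil\Lambda^{12}\rceil,\quad m=\lceil24\ln S\rceil.$$

Then $T\ge2H\ge2$ and $c\kappa\ln(1/\varepsilon)\le T\le\kappa\ln(1/\varepsilon)\le d$. Let $\theta=d/32$ and $\Gamma=2\Lambda^2e^\theta$. If the constant in (5) is large enough, then

$$d':=d-T(m+1)\ge d/2,\qquad S\ge10^8T^8\tau,\qquad|\mathcal S_m|\ge S^3,\qquad|\mathcal W|\ge e^{d/16}\ge\Gamma S.$$

Draw a chain from Lemma 6. Choose agents $i,j$ such that the distance from $i$ to $j$ is $D$. Put $\lambda=\Delta/H$, define $\varsigma$ by $\lambda/\varsigma^2=L/(2C_1)$, and let

$$f_i(x)=n\lambda F_A(x/\varsigma),\qquad f_j(x)=n\lambda F_B(x/\varsigma).$$

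All other local functions are zero. For valid chains, Lemma 5 gives Assumption 2.

Suppose that an algorithm reaches accuracy $\varepsilon$ in $N\le\max\{c_0Td/I,\ DT/3\}$ rounds, where $c_0$ is a small constant. Extend it arbitrarily to invalid chains. On a valid chain, Markov's inequality shows that agent $i$ finds a point with $F<3\varepsilon H\le He^{-2T/H}$ with probability at least $2/3$. By Lemma 5, it guesses some $c_t$ with $t>T/2$ with overall probability at least $0.66$. Fix a value of the shared seed for which this remains true.

The transcript will record all compressor outputs and the phase boundaries. Alice appends agent $i$'s guesses to her last message, and any later phases are empty. Since $NnB\le\Lambda^2$, each transcript takes at most $e^\tau$ values. We show that the protocol is $\Gamma$-thin and finishes within $\lfloor T/2\rfloor$ phases with probability at least $0.9$. Lemma 6 then bounds the success probability by $0.2$, a contradiction.

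#### 2) The case $N\le c_0Td/I$

Alice plays agent $i$, and Bob plays all other agents. In each round, record Bob's outputs first. When Alice's input is $u$ and her output is $o$, assign the round the score

$$\ell=\ln\big(W_u(o)/Q_u(o)\big),$$

with $Q_u$ from Lemma 4. Given the past, $\mathbb E\ell\le3I$ and $\mathbb Ee^{-\ell}\le1$.

A phase is *triggered*, and ends, as soon as the scores in some final segment of it sum to more than $\theta$. Round $N$ also ends a phase. Alice's closing message is her output in the last round of the phase. The dialogue consists of the length of the phase and all its other outputs. Given the outputs, the boundaries depend only on Alice's data, so (4) holds.

Before the last round of a phase, each score and their sum are at most $\theta$. From $W_u(o)=e^\ell Q_u(o)$ we obtain

$$W_u(o)\le\frac{e^\ell Q(o)}{1-\alpha e^\theta}.$$

By (5), $N\alpha e^\theta\le1/2$. The product of Alice's output probabilities in a dialogue is therefore at most $2e^\theta\prod Q(o)$. So for each length, the law of the dialogue is at most $2e^\theta$ times the law obtained by drawing her outputs from $Q$. The latter does not depend on her data. Summing over at most $N\le\Lambda^2$ lengths proves $\Gamma$-thinness.

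Let $\xi$ be the number of triggered phases. Within a phase, let $-\Xi$ be the least partial sum of scores, including the empty sum. The maximal inequality for nonnegative supermartingales gives $\Pr[\Xi>x]\le e^{-x}$, conditionally on the history at the start of the phase. Thus $\Xi$ has conditional mean at most $1$.

Each phase has total score at least $-\Xi$, and a triggered phase has total score at least $\theta-\Xi$. At most $\xi+1$ phases are started. Hence

$$3NI\ge\theta\,\mathbb E\xi-(\mathbb E\xi+1).$$

For small $c_0$ and large $d$, this gives $\mathbb E\xi\le T/30$. Since $\lfloor T/2\rfloor\ge T/3$, we have $\xi+1\le\lfloor T/2\rfloor$ with probability at least $0.9$.

#### 3) The case $N\le DT/3$

Use phases of $D$ rounds, of which there are at most $\lceil T/3\rceil\le\lfloor T/2\rfloor$. For the $s$-th round of a phase, place in the dialogue the outputs of all agents at distance at least $s$ from $i$.

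The inputs behind these outputs depend only on Bob's data, earlier phases, and earlier outputs in the same dialogue. The protocol is therefore $1$-thin. The dialogue includes all outputs of agent $j$, so Alice can generate the remaining outputs as her closing message.

Both cases are impossible. Hence $N^*(\varepsilon)>\max\{c_0Td/I,\ DT/3\}$. ∎

### F. Proof of Theorem 3

#### 1) Upper bound

Apply a wrapper with parameter $\delta$ to $\xi/\sqrt d$, where $\xi$ is uniform on $\{\pm1\}^d$. Let $O$ be the compressor's output, and put $\hat\xi=\mathbb E[\xi\mid O,\omega]$. The conditional mean minimizes squared error, so $\mathbb E\|\hat\xi\|^2\ge\delta d$. Independence of the coordinates and Pinsker's inequality give

$$I\ge\mathrm{MI}(\xi;O\mid\omega)\ge\sum_k\mathrm{MI}(\xi_k;O\mid\omega)\ge\tfrac12\mathbb E\|\hat\xi\|^2\ge\delta d/2.$$

#### 2) Lower bound

Fix inputs in (3), with information $I'$ and average output law $\bar W$. Fix an integer $R\le d$. Using shared randomness, draw a Haar orthogonal matrix $U$ and independent uniform labels $J_\xi$ for $\xi\in\{\pm1\}^R$.

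To encode a unit vector $x$, let $\xi$ be the signs of the first $R$ coordinates of $Ux$, and feed $u_{J_\xi}$ to $\mathcal C$. Let $\hat\xi$ be the posterior mean of $\xi$ given the output and the labels. Decode to $aU^\top(\hat\xi,0)$, where $a=\mathbb E|(Ux)_1|\ge(2d)^{-1/2}$.

The signs of $Ux$ are independent of its absolute values. The mean squared error is therefore $1-a^2G_R$, where $G_R=\mathbb E\|\hat\xi\|^2$. Thus $\delta^*\ge G_R/(2d)$.

To bound $G_R$, draw $O\sim\bar W$ independently of the labels, and put $\varrho_\xi=(dW_{u_{J_\xi}}/d\bar W)(O)$. Given $O$, these are independent copies of a variable $\varrho\in[0,2^d]$ with mean $1$. Let $\varrho_1,\varrho_2$ be two of them, and read $0/0$ as $0$. Then

$$G_R=2^{-R}\,\mathbb E\frac{\|\sum_\xi\xi\varrho_\xi\|^2}{\sum_\xi\varrho_\xi}=\frac R2\,\mathbb E\frac{(\varrho_1-\varrho_2)^2}{\sum_\xi\varrho_\xi}\ge\frac R2\,\mathbb E\frac{(\varrho-1)^2}{\varrho+2^R}.$$

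The second equality uses exchangeability and $\sum_\xi\xi=0$. The inequality is Jensen's inequality for the convex function $(v,w)\mapsto v^2/w$, applied conditionally on $O$ and $\varrho_1$.

Also $I'=\mathbb E[\varrho\ln\varrho-\varrho+1]$. For each $\varrho\in[0,2^d]$ there is a power of two $R\le d$ such that

$$\varrho\ln\varrho-\varrho+1\le6R\,\frac{(\varrho-1)^2}{\varrho+2^R}.$$

Indeed, for $\varrho\le4$, take $R=1$ and use $\ln\varrho\le\varrho-1$. For $\varrho>4$, take $R$ with $2^R\le\varrho<2^{2R}$. The left side is then at most $2R\varrho\ln2$, and the right side is at least $27R\varrho/16$.

Summing over at most $\log_2(2d)$ values of $R$ gives

$$I'\le12\log_2(2d)\max_RG_R\le24\,d\log_2(2d)\,\delta^*.$$

Taking the supremum over the inputs completes the proof. ∎
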